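# The Price of a Small Key-Query Space in k-MIP Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Maximum Inner Product (k-MIP) attention is easier to search when its key-query dimension is small. We prove that the rest of the network cannot in general make up for a small dimension without polynomially large resources.

Give each of $N$ nodes a uniformly random query and key in $\{\pm1\}^D$ and a random sign, and ask every node for the sign attached to its best key. One head of dimension $D$ does this exactly. Now take an $L$-layer Transformer with $H$ top-$k$ heads of dimension $d$ per layer, running on $P$ tokens including virtual nodes. For fixed $\gamma\in(0,1/2]$, large $N$ and $D\ge C_\gamma d\ln(dN)$, its correlation with the answer is at most
$$P\,(Hk\ln N)^{11L}/N^{2-\gamma}.$$
The bound is unconditional and allows unlimited width and precision, arbitrary MLPs and arbitrary positional encodings. Message passing on a fixed graph of in-degree at most $k$ counts as one head. Dense softmax layers are not covered.

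The bound also holds for every score function on $b$-bit queries and keys when $D\ge C_\gamma(b+\ln N)$, and this dependence on $b$ is optimal up to the constant. For fixed $d$, a different input distribution gives the same bound with $D=O(d^2/\gamma^2)$.

## 1 | Introduction

Scalable graph Transformers must limit the work spent on comparing nodes. The k-MIP Graph Transformer (k-MIP-GT) of De Schouwer [1] keeps only the $k$ best keys for each query, so its main cost is the search for those keys.

That thesis suggests a way to reduce this cost. Its Ball Tree Search scales almost linearly when the key-query dimension $d_{kq}$ is 3, and almost quadratically when it is 10. Its benchmark scores hardly change as $d_{kq}$ falls from 30 to 3. Its universal approximation theorem needs only $d_{kq}=1$. It therefore proposes to explore key-query spaces that are easier to partition [1, sections 5.2, 6.3, 6.5, 7.2].

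This raises the question of whether a deep network with an easily partitioned key-query space can reproduce one head with a richer space. Such a network has many options. It can hash, pack a whole vector into one real number, re-rank candidates in an MLP, refine its queries over several layers, or delegate work to virtual nodes. We show that no combination of these succeeds cheaply.

Our results concern networks in which every head selects at most $k$ tokens, and they hold for large $N$:

- We define the *partition cost* of a key-query space. If it is below a small constant times $D$, and $D$ is at least a large constant times $\ln N$, then reproducing one $D$-dimensional head on random sign vectors requires $P(Hk\ln N)^{11L}$ to be nearly $N^2$ (Theorem 4).
- For every fixed $d$, we obtain the same separation between dimension $d$ and a dimension $O_\gamma(d^2)$ that does not depend on $N$ (Theorem 6).
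- We show that the thresholds for partition cost, token count and depth are each close to optimal in our model (Proposition 7).

Section 2 reviews earlier work and section 3 sets up the model. Section 4 states and discusses the results and then proves them. Section 5 describes their limitations.

## 2 | Background

### 2.1 Key-Query Dimension

The universality theorems for k-MIP attention [1, 2] allow any number of layers, so they do not measure the cost of a small dimension. Lower bounds on head dimension for a single layer appear in [3, 4].

The closest work is that of Amsel, Yehudai and Bruna [5]. They show that one layer needs many low-rank heads to find nearest neighbours, and that a second layer removes the obstacle when there are two keys. They conjecture that depth cannot remove it for long contexts. We prove a counterpart for top-$k$ self-attention with $N$ simultaneous queries. We do not settle their conjecture for softmax attention.

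### 2.2 Lower Bounds for Deep Top-k Networks

Ding [6] separates multi-layer top-$k$ attention from full attention by iterating a switching lemma. Baliga and Kim [7] study a similar model. Both allow arbitrary scores, so our target is computed by a single head in their models. Our network model and the restriction argument in Lemma 8 follow this line of work.

Alman and Yu [8] give conditional lower bounds for architectures that run in subquadratic time. Unconditional lower bounds for Orthogonal Vectors are known for constant-depth circuits [9, 10]. Neither kind of bound applies here, because a head of dimension $d\gg\ln N$ can already solve Orthogonal Vectors in logarithmic dimension.

### 2.3 Techniques

Comparing the joint and separate effects of planted inputs is the idea behind Rossman's clique lower bound [11]. Partitions like those in Proposition 2 are standard in geometry [12, 13]. Bounding rectangles by counts of complete bipartite graphs is the grid-norm method [14]. Lemma 12 is related to the communication bounds for estimating correlations in [15], but it must handle events of polynomially small probability.

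The main new steps are Lemma 10, which reduces a deep adaptive network to simple two-party events, and Lemma 12, which makes the resulting bound linear in $D$.

## 3 | Preliminaries

### 3.1 Key-Query Spaces

A *key-query space* consists of a set $\mathcal Q$ of queries, a set $\mathcal K$ of keys and a score $S:\mathcal Q\times\mathcal K\to\mathbb R$. An *offset query* is a pair $(\xi,\alpha)\in\mathcal Q\times\mathbb R$, and an *offset key* is a pair $(\kappa,\sigma)\in\mathcal K\times\mathbb R$. Their *comparison* is
$$\operatorname{sign}\big(S(\xi,\kappa)+\alpha+\sigma\big)\in\{-1,0,1\}.$$
An offset key *crosses* a set of offset queries if its comparisons with them are not all equal. Crossing a set of offset keys is defined symmetrically.

**Definition 1.** *The space has* partition cost *at most $\beta$ if the following holds, and also holds with queries and keys exchanged. For every finitely supported distribution on offset keys, the offset queries can be partitioned into at most $2^\beta$ cells, each of which is crossed with probability at most $N^{-10}$.*

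This resembles what a search tree needs: most comparisons can be settled for a whole cell at once.

**Proposition 2.** *(i) The inner product on $\mathbb R^d$ has partition cost $O(d\ln(dN))$. (ii) If $|\mathcal Q|,|\mathcal K|\le2^b$, then every score has partition cost at most $b+O(\ln N)$.*

Nearest-neighbour selection in $d$-dimensional Euclidean, spherical or hyperbolic space is inner-product selection in $\mathbb R^{d+1}$, so it falls under (i).

### 3.2 Top-k Networks

**Definition 3.** *A* top-$k$ network *has $L\ge1$ layers, $H$ heads per layer and $P\ge N$ tokens. Token $i\le N$ is a node with input $z_i$ and initial* history *$h_i^0=(i,z_i)$. The other tokens are virtual nodes, with $h_i^0=i$.*

*Each head has a key-query space and fixed biases $B_{ij}\in\mathbb R\cup\{-\infty\}$. In layer $t$, it computes a query $\xi_i$ and a key $\kappa_i$ as arbitrary functions of $h_i^{t-1}$. Token $j$ is* allowed *for $i$ if $B_{ij}$ is finite. Token $i$ ranks its allowed tokens by the score $S(\xi_i,\kappa_j)+B_{ij}$, breaking ties towards smaller indices. It* selects *the first $k$, or all of them if there are fewer.*

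*The history $h_i^t$ consists of $h_i^{t-1}$ and, for each head, the histories $h_j^{t-1}$ of the selected tokens. Node $u$ outputs an arbitrary function $o_u\in[-1,1]$ of $h_u^L$. The network has partition cost at most $\beta$ if all its key-query spaces do.*

Histories retain everything, so the model includes any width, precision, value dimension, token-wise MLP and positional encoding.

It also includes the k-MIP-GT at inference time on a fixed graph of in-degree at most $k$. Message passing is one more head whose allowed tokens are the in-neighbours, and edge embeddings are functions of the endpoint histories. For a larger in-degree, increase $k$ accordingly. Graphs and encodings that are random but independent of the inputs are covered by conditioning on them.

### 3.3 Known Results Used in the Proofs

A *$p$-restriction* independently leaves each Boolean variable free with probability $p$, and otherwise fixes it to a uniform value.

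- **Switching lemma** [16], in its canonical-tree form [17]. Take an ordered list of conjunctions, each of at most $w$ literals. After a $p$-restriction, with probability at least $1-(16pw)^m$, a decision tree of depth at most $m$ finds the first true conjunction or reports that there is none.
- **Nets** [18]. For a family of sets of VC dimension $V$ and a finitely supported distribution, some set of $O((V/\eta)\ln(2V/\eta))$ points meets every member of probability greater than $\eta$.
- **Concentration.** Let $U$ be the uniform measure on $\{\pm1\}^n$, and let $F^\Delta$ be the set of points within Hamming distance $\Delta$ of $F$. Then $U(F)(1-U(F^\Delta))\le e^{-\Delta^2/n}$. This follows from McDiarmid's inequality [19] applied to the distance from $F$.
- **Coupling** [20]. If $\Pr(X\in F)\le U(F^\Delta)+\eta$ for all $F$, then $X$ can be coupled to a uniform $X'$ so that their distance exceeds $\Delta$ with probability at most $\eta$.
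- **Lower tail** [21, Lemma 8.1]. For each $\epsilon>0$ there is $A$ such that, if $A\sqrt D\le\tau\le D/A$, a sum of $D$ independent uniform signs exceeds $\tau$ with probability at least $\exp(-(1+\epsilon)\tau^2/(2D))$.

## 4 | Theoretical Results

We first describe the target and state the results. The proofs are collected in section 4.4.

### 4.1 Set-up

In a *retrieval task of dimension $D$*, the inputs $z_1,\dots,z_N$ are independent and uniform on a finite set $\Omega=\Omega_Q\times\Omega_K\times\{\pm1\}$. The first component of an input determines a query $\boldsymbol q(z)\in\mathbb R^D$, the second determines a key $\boldsymbol k(z)\in\mathbb R^D$, and the third is a value $y(z)$.

Let $v(u)$ be the least index $v$ that maximises $\langle\boldsymbol q(z_u),\boldsymbol k(z_v)\rangle$. The target at node $u$ is $y(z_{v(u)})$, which is the output of one k-MIP head with $k=1$ and $d_{kq}=D$. The *correlation* of a network is
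$$\operatorname{corr}=\frac1N\sum_{u=1}^N\mathbb E\big[o_u\,y(z_{v(u)})\big].$$
Its mean squared error per node is at least $1-2\operatorname{corr}$, whereas always outputting zero has error 1. Restricting outputs to $[-1,1]$ loses nothing, since clipping cannot increase the error.

In the *sign-vector task*, the queries and keys are uniform on $\{\pm1\}^D$.

### 4.2 Results

**Theorem 4.** *For every $\gamma\in(0,1/2]$ there is $C_\gamma$ such that the following holds for all sufficiently large $N$. If $D\ge C_\gamma(\beta+\ln N)$, then every top-$k$ network of partition cost at most $\beta$ satisfies*
$$\operatorname{corr}\le\frac{P\,(Hk\ln N)^{11L}}{N^{2-\gamma}}\tag{4.1}$$
*on the sign-vector task of dimension $D$.*

Combining this with Proposition 2, and enlarging $C_\gamma$, gives the following.

**Corollary 5.** *Suppose that all heads use the inner product on $\mathbb R^d$ and $D\ge C_\gamma d\ln(dN)$, or that they use arbitrary scores on $b$-bit queries and keys and $D\ge C_\gamma(b+\ln N)$. Then (4.1) holds for large $N$. In particular, correlation bounded away from zero requires:*

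1. *$Hk=N^{\Omega(1)}$, if $P=N$ and $L$ is constant;*
2. *$L=\Omega(\ln N/\ln\ln N)$, if $P=N$ and $Hk$ is polylogarithmic;*
3. *$P\ge N^{2-\gamma-o(1)}$, if $Hk$ is polylogarithmic and $L=o(\ln N/\ln\ln N)$.*

The separation also occurs between dimensions that do not grow with $N$.

**Theorem 6.** *For every $\gamma\in(0,1/2]$ and $d\ge1$ there is $D=O(d^2/\gamma^2)$ with the following property. For all sufficiently large $N$, there is a retrieval task of dimension $D$, with integer entries of size $N^{O(1)}$, on which (4.1) holds for every top-$k$ network of partition cost at most $d\log_2N$. With a larger constant in $D$, the same is true for networks that use the inner product on $\mathbb R^d$.*

**Proposition 7.** *The sign-vector task is solved exactly by top-$k$ networks with each of the following parameter choices:*

1. *$P=N$, $L=H=k=1$ and partition cost $D+O(\ln N)$;*
2. *$P=N+N^2$, $L=H=2$, $k=1$ and $d_{kq}=1$;*
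3. *$P=N$, $H=1$, any $k$, $L=\lceil\ln N/\ln(k+1)\rceil$ and $d_{kq}=1$.*

### 4.3 Discussion

Proposition 7 lists three direct solutions: keep the original key-query space, assign a virtual node to every pair, or collect the whole input at every node. The lower bound comes within a constant factor of the first and a factor $N^{\gamma+o(1)}$ of the second. It matches the depth of the third up to a constant factor when $\ln N\le k\le N$.

The theorem is not an information bottleneck in the usual sense. A selected token hands over its entire history. A single query is also easy: it can be broadcast, after which each node computes its own score and offers it as a one-dimensional key. The difficulty lies in serving all $N$ queries at once.

The proof resamples the inputs of two nodes. For most pairs, the two changes spread through the network without meeting. If the key-query space can be partitioned cheaply, then any meeting is detected by a short exchange between two parties who hold the new inputs. Such exchanges can barely favour a query and its best key over an unrelated pair. A node therefore rarely hears from its best key.

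**Summary**

- On random sign vectors, shallow top-$k$ networks with small $Hk$ and partition cost well below $D$ need almost one token per pair of nodes to reproduce one head.
- With a different input distribution, fixed key-query dimensions form an infinite hierarchy for such networks.
- Unlimited width, precision and token-wise computation change neither conclusion.

### 4.4 Proofs

Throughout, $N$ is large, $K=Hk$, and $\mu$ is the uniform measure on $\Omega$ or $\Omega^2$. In proving (4.1) we assume that $P\le N^2$ and $H,k,L\le N$, since otherwise its right-hand side exceeds 1.

#### 4.4.1 Proof of Proposition 2

Put $\eta=N^{-10}$. By symmetry, it suffices to partition the offset queries.

(i) Let $n=d+2$. A comparison is the sign of $\langle w,x\rangle$, where $w=(\xi,\alpha,1)$ and $x=(\kappa,1,\sigma)$. A cone $\{\sum_i\lambda_ig_i:\lambda_i>0\}$ is crossed by $x$ exactly when $\langle g_i,x\rangle>0>\langle g_j,x\rangle$ for some $i,j$. For cones with at most $n$ generators, these sets of $x$ are a fixed Boolean combination of $2n$ halfspaces. They therefore have VC dimension $O(n^2\ln n)$.

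Take an $\eta$-net for these sets and add the standard basis, obtaining a set $Z$ of size $(n/\eta)^{O(1)}$. The hyperplanes $x^\perp$, $x\in Z$, divide $\mathbb R^n$ into relatively open pointed cones, called faces. Choose a vector in each nonzero face. Barycentric subdivision partitions $\mathbb R^n$ into the origin and the cones generated by the chosen vectors along chains of faces. Each such cone lies in one face, so no member of $Z$ crosses it. Its crossing probability is thus at most $\eta$.

A maximal chain is determined by its flag of linear spans and one of two sides at each step. There are at most $|Z|^n$ such flags, and each maximal chain has $2^n$ subchains. Hence there are at most $(4|Z|)^n=2^{O(d\ln(dN))}$ cells.

(ii) For each query $\xi$, choose $\lceil1/\eta\rceil$ quantiles of $-S(\xi,\kappa)-\sigma$ so that each remaining open interval has probability at most $\eta$. Partition the offsets $\alpha$ into these points and intervals. A point is never crossed, and an interval is crossed only if it contains $-S(\xi,\kappa)-\sigma$. This gives at most $2^b(2\lceil1/\eta\rceil+1)$ cells. □

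#### 4.4.2 Few Tokens Depend on Two Given Nodes

**Lemma 8.** *Let $z,z'$ be independent and uniform on $\Omega^N$. Let $W_i$ be the set of nodes $u$ such that replacing $z_u$ by $z'_u$ changes $h_i^L(z)$. Then*
$$\mathbb E\big[|W_i|(|W_i|-1)\big]\le(K\ln N)^{9L}.$$

*Proof.* Generate $(z,z')$ by drawing two inputs for each node and a uniform bit $x_u$ that decides which of them is $z_u$. Condition on the drawn inputs. The histories are then functions of $x\in\{0,1\}^N$, and $W_i$ is the set of sensitive coordinates of $h_i^L$ at $x$.

Let $m=\lceil5\log_2N\rceil$. We maintain a decision tree of depth at most $m$ for every history. Initially, depth 1 suffices.

For the next layer, fix a token $i$, a leaf of its tree and a head. These determine a query. List the leaves of all allowed tokens in the order in which that query ranks them. Each leaf is a conjunction of at most $m$ literals, and exactly one leaf of each token is true. The first $k$ true entries therefore give the selected tokens and their histories.

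These lists have at most $P^2H4^m$ nonempty suffixes in total. Apply a $1/(256m)$-restriction. By the switching lemma, except with probability $P^2H4^{-m}$, the first true entry of every suffix can be found in depth $m$. Each new history then has a tree of depth $(K+1)m$.

Next apply a $1/(256(K+1)m)$-restriction, and use the switching lemma on the list of leaves of each new tree. All depths return to $m$, except with probability $P16^{-m}$.

Over all layers the failure probability is at most $N^{-2}$. The combined restriction has parameter $p=(2^{16}(K+1)m^2)^{-L}$. Let $F$ be its set of free variables, and complete it uniformly to obtain $x$. Then $x$ is uniform and independent of $F$. On success, $|W_i\cap F|\le m$. Consequently,
$$p^2\,\mathbb E\big[|W_i|(|W_i|-1)\big]=\mathbb E\big[|W_i\cap F|(|W_i\cap F|-1)\big]\le m^2+1.$$
For large $N$ we have $p^{-2}\le(K\ln N)^{6L}$ and $m^2+1\le\ln^3N$, which proves the lemma. □

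#### 4.4.3 From Deep Networks to Two-Party Events

Fix nodes $u\ne v$ and an input $z\in\Omega^N$. For $a,b\in\Omega$ we compare four *worlds*. World $\varnothing$ has input $z$. World $a$ replaces $z_u$ by $a$, world $b$ replaces $z_v$ by $b$, and world $ab$ makes both replacements. We write $h_i^t(a)$ for a history in world $a$, and similarly for the others.

**Definition 9.** *A set $E\subseteq\Omega^2$ is* $T$-simple *if there are two partitions of $\Omega$, each with at most $T$ cells, such that $E$ meets every product of cells in a possibly empty rectangle.*

**Lemma 10.** *Let the network have partition cost at most $\beta$, and let $T=2^\beta N^3$. For every $u\ne v$ and $z$ there is a family $\mathcal E$ of at most $N^7$ sets, each $T$-simple, such that:*

1. *if $a\ne z_u$ and $(a,b)$ lies in no member of $\mathcal E$, then $h_u^L(ab)=h_u^L(a)$;*
2. *averaged over uniform $u\ne v$ and $z$,*
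$$\mathbb E\sum_{E\in\mathcal E}\mu(E)\le\delta:=\frac{P(K\ln N)^{10L}}{N^2}.$$

*Proof.* Define
$$I^t(a)=\{i:h_i^t(a)\ne h_i^t(\varnothing)\},\qquad J^t(b)=\{j:h_j^t(b)\ne h_j^t(\varnothing)\}.$$
Both sets grow with $t$, because a history contains its predecessors. Write $I=I^L(a)$ and $J=J^L(b)$.

**Contacts.** Fix a layer $t$ and a head. If $i$ has an allowed token, let $j_i(a)$ be the lowest-ranked token that $i$ selects in world $a$, and let $\theta_i(a)$ be its score. Consider a pair $(i,j)$ with $i\in I^t(a)$, $j\in J^{t-1}(b)$ and $j$ allowed for $i$. We call it:

- a *read* if $i$ selects $j$ in world $a$;
- a *displacement* if $S(\xi_i(a),\kappa_j(b))+B_{ij}-\theta_i(a)$ is positive, or if it is zero and $j<j_i(a)$.

Mirror-image reads and displacements are defined by exchanging $(a,I)$ with $(b,J)$. We call all of these *contacts*. Their definitions do not refer to world $ab$.

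**Without contacts, the two changes do not interact.** Suppose that $I\cap J$ is empty and there is no contact in any layer or head. We prove by induction on $t$ that
$$h_i^t(ab)=h_i^t(a)\ \text{ for }i\notin J^t(b),\qquad h_i^t(ab)=h_i^t(b)\ \text{ for }i\notin I^t(a).\tag{4.2}$$
This holds for $t=0$. By symmetry, it suffices to prove the first assertion at time $t$.

Let $i\notin J^t(b)$. By induction, world $ab$ at time $t-1$ agrees with world $a$, except that the tokens in $J^{t-1}(b)$ have their histories from world $b$. It is therefore enough to show two things: $i$ selects none of these tokens in world $a$, and none of their keys from world $b$ outranks $j_i(a)$.

If $i\in I^t(a)$, this is exactly the absence of contacts. Otherwise $h_i^t(a)=h_i^t(\varnothing)=h_i^t(b)$. Then $i$ has the same query and selects the same tokens, with the same histories, in all three worlds. No selected token can lie in $J^{t-1}(b)$, and in world $b$ every unselected allowed token ranks below the selected ones. This proves (4.2).

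If $a\ne z_u$, then $u\in I$, so $u\notin J$ and $h_u^L(ab)=h_u^L(a)$. For part 1, it thus suffices that $\mathcal E$ covers all $(a,b)$ for which $I$ meets $J$ or a contact occurs.

**Every contact touches a small set.** Let
$$\mathcal D=(I\cap J)\cup\{i\in I:h_i^L(ab)\ne h_i^L(a)\}\cup\{j\in J:h_j^L(ab)\ne h_j^L(b)\}.$$
A token in one of these three sets is sensitive to resampling both $u$ and $v$, starting from world $\varnothing$, $a$ or $b$ respectively. For uniform $z,a,b$, each starting point and its replacements are distributed as in Lemma 8. Averaging also over $u\ne v$ gives
$$\mathbb E|\mathcal D|\le\frac{3P(K\ln N)^{9L}}{N(N-1)}.\tag{4.3}$$

We claim that every contact has an endpoint in $\mathcal D$. Suppose that $i\in I^t(a)$ and $j\in J^{t-1}(b)$ both lie outside $\mathcal D$. Then $j\notin I$, and
$$h_i^t(ab)=h_i^t(a),\qquad h_j^{t-1}(ab)=h_j^{t-1}(b)\ne h_j^{t-1}(a).$$
If $i$ selected $j$ in world $a$, its history would record this difference. So $(i,j)$ is not a read, and $j$ is also unselected in world $ab$. In that world, $i$ has its query and selection from world $a$, while $j$ has its key from world $b$. Hence $(i,j)$ is not a displacement either. The mirror case is symmetric.

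**Events for overlaps and reads.** For each token $j$, put the rectangle $\{a:j\in I\}\times\{b:j\in J\}$ into $\mathcal E$. A pair $(a,b)$ lies in at most $|\mathcal D|$ of these.

Now fix a layer, a head and one of the two mirror images. For each $j$, add the rectangle
$$\{a:\text{some }i\in I^t(a)\text{ selects }j\text{ in world }a\}\times\{b:j\in J^{t-1}(b)\}.$$
If $(a,b)$ lies in it, then $j$ belongs to $\mathcal D$ or is selected by a member of $\mathcal D$. So $(a,b)$ lies in at most $(k+1)|\mathcal D|$ of these rectangles.

**Events for displacements.** Let $G(a,b)$ be the bipartite graph of displacements. It may have far more than $|\mathcal D|$ edges, so we count only some of them.

Call an edge $(i,j)$ *mutual* if $j$ is the least neighbour of $i$ and $i$ is the least neighbour of $j$. Every graph with an edge has a mutual edge: take the least non-isolated $i$ and its least neighbour. Mutual edges form a matching. Each has an endpoint in $\mathcal D$, and a token appears at most once on each side, so there are at most $2|\mathcal D|$ of them.

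We use the partition cost to describe mutual edges by simple sets. Tokens that occur in no allowed pair on the relevant side are ignored.

For each $i$, partition the offset queries with respect to the distribution of $(\kappa_{j'}(b),B_{ij'})$, where $b$ is uniform and $j'$ is uniform among the tokens allowed for $i$. The *$i$-label* of $a$ is "inactive" if $i\notin I^t(a)$. Otherwise it consists of $j_i(a)$ and the cell of $(\xi_i(a),-\theta_i(a))$. Let $X_i$ be the set of $(a,b)$ for which the label is active and some $(\kappa_{j'}(b),B_{ij'})$ crosses its cell.

For each $j$, partition the offset keys with respect to the distribution of $(\xi_{i'}(a),B_{i'j}-\theta_{i'}(a))$, where $a$ is uniform and $i'$ is uniform among the tokens for which $j$ is allowed. The *$j$-label* of $b$ is "inactive" if $j\notin J^{t-1}(b)$. Otherwise it is the cell of $(\kappa_j(b),0)$. Let $Y_j$ be the set of $(a,b)$ for which the label is active and one of these offset queries of $a$ crosses its cell.

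Each labelling takes at most $T$ values, so $X_i$ and $Y_j$ are $T$-simple. Each has measure at most $PN^{-10}$.

Fix a representative of every label. Write $\bar a$ for the representative of the $i$-label of $a$, and $\bar b$ for that of the $j$-label of $b$. Outside $X_i$, token $i$ has the same neighbours in $G(a,b)$ as in $G(\bar a,b)$. Outside $Y_j$, token $j$ has the same neighbours in $G(a,b)$ as in $G(a,\bar b)$.

Let $E_{ij}$ be the set of $(a,b)$ such that:

- $j$ is the least neighbour of $i$ in $G(\bar a,b)$, and
- $i$ is the least neighbour of $j$ in $G(a,\bar b)$.

Once both labels are fixed, the first condition depends only on $b$ and the second only on $a$. Thus $E_{ij}$ is $T$-simple. Outside all the sets $X_i$ and $Y_j$, membership in $E_{ij}$ means exactly that $(i,j)$ is mutual. In any case, the first condition shows that a pair $(a,b)$ lies in at most $P$ of the sets $E_{ij}$.

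Add all $X_i$, $Y_j$ and $E_{ij}$ to $\mathcal E$. They cover every $(a,b)$ with a displacement. Their expected total measure is at most
$$2\,\mathbb E|\mathcal D|+(P+1)\cdot2P^2N^{-10}\le2\,\mathbb E|\mathcal D|+4N^{-4}.$$

**Totals.** There are $2LH\le2N^2$ choices of layer, head and mirror image. Hence $|\mathcal E|\le P+2LH(3P+P^2)\le N^7$. By (4.3), the expected total measure is at most
$$\big(1+2LH(k+3)\big)\mathbb E|\mathcal D|+8N^{-2}\le\frac{62LK\,P(K\ln N)^{9L}}{N^2}\le\delta.\qquad\square$$

#### 4.4.4 A Criterion for Hard Tasks

**Lemma 11.** *Consider a retrieval task with $|\Omega|\ge N^9$, a threshold $\tau$, and the relation $R=\{(a,b):\langle\boldsymbol q(a),\boldsymbol k(b)\rangle\ge\tau\}$. Let $T=2^\beta N^3$, and suppose that:*

*C1. for every $a$, $\Pr_b[(a,b)\in R]\ge2\ln N/N$;*

*C2. for every $T$-simple $E$, $\mu(R\cap E)\le N^{\gamma-1}(\mu(E)+N^{-9})$.*

*Then (4.1) holds for every top-$k$ network of partition cost at most $\beta$.*

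*Proof.* By C1, the probability that no $v\ne u$ has $(z_u,z_v)\in R$ is at most $1/N$. A node's query and key are independent, so C2 gives $\Pr[(z_u,z_u)\in R]=\mu(R)\le2N^{\gamma-1}$. Outside these two events, $v(u)\ne u$ and $(z_u,z_{v(u)})\in R$. Therefore
$$\operatorname{corr}\le3N^{\gamma-1}+\frac1N\sum_{u\ne v}\mathbb E\big[o_u\,y(z_v)\,\mathbf 1_{v(u)=v}\,\mathbf 1_R(z_u,z_v)\big].$$

Evaluate each term in world $ab$, whose input is uniform. If $o_u(ab)$ is replaced by $o_u(a)$, the term becomes zero, because $y(b)$ is a uniform sign independent of the other factors. By Lemma 10, this replacement changes the term by at most
$$2\,\mathbb E\sum_{E\in\mathcal E}\mu(R\cap E)+2\Pr(a=z_u).$$
Apply C2 and average over $u\ne v$. Since $\delta\ge1/N$,
$$\operatorname{corr}\le3N^{\gamma-1}+2N^\gamma(\delta+N^{-2})+2N^{-8}\le9N^\gamma\delta.$$
This implies (4.1) for large $N$. □

#### 4.4.5 Proof of Theorem 4

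Set
$$r=\lceil18/\gamma\rceil,\qquad\epsilon=1/r,\qquad c=\frac1{256r^8},\qquad\tau=(1-\epsilon)\sqrt{2D\ln N}.$$

**Lemma 12.** *In the sign-vector task, suppose that $T\le e^{cD}$ and $cD\ge r^2\ln N$. Then every $T$-simple $E$ satisfies*
$$\mu(R\cap E)\le2N^{8\epsilon-1}\mu(E)^{1-\epsilon}.$$

*Proof.* Take the two partitions associated with $E$. Choose a cell $A$ of the first with probability $\mu(A)$, and draw $a_1,\dots,a_r$ independently from $A$. Independently, choose a cell $A^*$ of the second in the same way and draw $b_1,\dots,b_r$ from it. Each $a_i$ and $b_j$ is marginally uniform. We first show that
$$\Pr\big[(a_i,b_j)\in R\text{ for all }i,j\big]\le(2r+5)N^{-(1-8\epsilon)r^2}.\tag{4.4}$$

**Coupling to independent vectors.** Let $X=(\boldsymbol q(a_1),\dots,\boldsymbol q(a_r))\in\{\pm1\}^{rD}$. Cells of measure below $e^{-2cD}$ have total measure at most $e^{-cD}$. On $A^r$, the law of $(a_1,\dots,a_r)$ has density $\mu(A)^{1-r}$ with respect to the uniform measure. Thus, for every $F$,
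$$\Pr(X\in F)\le e^{-cD}+e^{2(r-1)cD}U(F).$$

Put $\Delta=D/(8r^3)$, so that $\Delta^2/(rD)=4rcD$. By concentration, either $U(F)\le e^{-2rcD}$ or $U(F^\Delta)\ge1-e^{-2rcD}$. In both cases $\Pr(X\in F)\le U(F^\Delta)+2e^{-cD}$. So $X$ can be coupled to a uniform $X'$ that is within distance $\Delta$, except with probability $2N^{-r^2}$.

Let $Q$ and $Q'$ be the sums of the $r$ blocks of $X$ and $X'$. When the coupling succeeds,
$$\|Q-Q'\|_2^2\le\|Q-Q'\|_\infty\|Q-Q'\|_1\le2r\cdot2\Delta=\frac D{2r^2}.$$
Construct $V=\sum_j\boldsymbol k(b_j)$ and $V'$ in the same way, independently of $(Q,Q')$. The event in (4.4) implies
$$r^2\tau\le\langle Q,V\rangle=\langle Q',V'\rangle+\langle Q-Q',V\rangle+\langle Q',V-V'\rangle.$$

**The two error terms.** Fix $w$ with $\|w\|_2^2\le D/(2r^2)$. Each summand of $V$ is a uniform sign vector, and $\tau^2\ge D\ln N$. A union bound and Hoeffding's inequality give
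$$\Pr[\langle w,V\rangle\ge r\tau]\le re^{-r^2\tau^2/D}\le rN^{-r^2}.$$
The same holds with $Q'$ in place of $V$. Since $(Q,Q')$ is independent of $(V,V')$, both error terms are below $r\tau$ except with probability $(2r+4)N^{-r^2}$.

**The main term.** It remains to bound the probability that $\langle Q',V'\rangle\ge t$, where $t=(1-2\epsilon)r^2\tau$. Put $\lambda=t/(r^2D)$. Then $\lambda^2r^2\le2r^2\ln N/D\le\epsilon$.

The coordinates of $Q'$ and $V'$ are independent sums of $r$ independent signs. With $g$ a standard Gaussian,
$$\mathbb Ee^{\lambda Q'_1V'_1}\le\mathbb Ee^{\lambda^2r(V'_1)^2/2}=\mathbb Ee^{\lambda\sqrt r\,gV'_1}\le(1-\lambda^2r^2)^{-1/2}\le e^{(1+2\epsilon)\lambda^2r^2/2}.$$
Markov's inequality now gives
$$\Pr[\langle Q',V'\rangle\ge t]\le\exp\Big(-\frac{(1-2\epsilon)t^2}{2r^2D}\Big)=N^{-(1-2\epsilon)^3(1-\epsilon)^2r^2}\le N^{-(1-8\epsilon)r^2}.$$
This proves (4.4).

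**Passing to rectangles.** Given $A$ and $A^*$, let $\pi$ be the conditional probability of the event in (4.4). Let $\alpha$ be the relative measure of the rectangle $E\cap(A\times A^*)$ in $A\times A^*$. Let $\phi$ be the density of $R$ in that rectangle, or zero if it is empty.

All $r^2$ sampled pairs lie in the rectangle with probability $\alpha^r$. Given this, two applications of Jensen's inequality show that they all lie in $R$ with probability at least $\phi^{r^2}$. Hence $\pi\ge\alpha^r\phi^{r^2}$. By the inequalities of Hölder and Jensen,
$$\mu(R\cap E)=\mathbb E[\alpha\phi]\le\mathbb E\big[\alpha^{1-1/r}\pi^{1/r^2}\big]\le(\mathbb E\alpha)^{1-1/r}(\mathbb E\pi)^{1/r^2}.$$
Finally, use $\mathbb E\alpha=\mu(E)$, the bound (4.4) and $(2r+5)^{1/r^2}\le2$. □

*Proof of Theorem 4.* Let $T=2^\beta N^3$. For sufficiently large $C_\gamma$, the hypotheses of Lemma 12 hold, $|\Omega|\ge N^9$, and the lower-tail estimate applies to $\tau$. That estimate gives
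$$\Pr_b[(a,b)\in R]\ge N^{-(1+\epsilon)(1-\epsilon)^2}\ge N^{\epsilon-1},$$
which implies C1.

For $x\ge0$ we have $x^{1-\epsilon}\le N^{9\epsilon}(x+N^{-9})$. Lemma 12 therefore gives $\mu(R\cap E)\le2N^{17\epsilon-1}(\mu(E)+N^{-9})$. This implies C2, since $18\epsilon\le\gamma$. Lemma 11 completes the proof. □

#### 4.4.6 Proof of Theorem 6

Let $m=\lceil8(2d+16)/\gamma\rceil$ and $\ell=\lceil N^{\gamma/4}\rceil$, and choose a prime $p\in[N^{1-\gamma},2N^{1-\gamma}]$. Besides its value, each node holds independent uniform
$$x\in\{1,\dots,\ell\}^m,\qquad w\in\{0,\dots,p-1\}^m,\qquad s\in\{0,\dots,m\ell p-1\}.$$
Its query is $-(x,-1)^{\otimes2}$ and its key is $(w,s)^{\otimes2}$. Thus $D=(m+1)^2$, the entries have size $N^{O(1)}$, and $|\Omega|\ge N^9$.

The score of a query $x$ against a key $(w,s)$ is $-(\langle w,x\rangle-s)^2$. With $\tau=0$, the relation $R$ is the equation $\langle w,x\rangle=s$. For each $x$, this has probability $1/(m\ell p)\ge N^{3\gamma/4-1}/(4m)$, which gives C1.

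For C2, enlarge $R$ to the relation $R'$ given by $\langle w,x\rangle\equiv s\pmod p$. Since $\ell\le p$, distinct vectors $x$ remain distinct modulo $p$. Over a random key, their congruences are pairwise independent events of probability $1/p$. For $A\subseteq\Omega$, put
$$f(b)=\mathbb E_a\big[\mathbf 1_A(a)(\mathbf 1_{R'}(a,b)-1/p)\big].$$
On expanding the square, only pairs with the same $x$ contribute, so $\mathbb E_bf(b)^2\le\ell^{-m}$. By Cauchy–Schwarz, every rectangle satisfies
$$\mu\big(R\cap(A\times A^*)\big)\le\mu(A\times A^*)/p+\ell^{-m/2}.$$

Here $T\le N^{d+3}$, and a $T$-simple set is a disjoint union of at most $T^2$ rectangles. Hence
$$\mu(R\cap E)\le N^{\gamma-1}\mu(E)+N^{2d+6-\gamma m/8}\le N^{\gamma-1}\mu(E)+N^{-10}.$$
This gives C2, and Lemma 11 applies. The statement about inner products follows from Proposition 2. □

#### 4.4.7 Proof of Proposition 7

1. Use the target head itself and apply Proposition 2(ii).
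2. In the first layer, virtual node $(u,v)$ reads nodes $u$ and $v$, using the biases as masks. It takes $\langle\boldsymbol q(z_u),\boldsymbol k(z_v)\rangle$ as its scalar key. In the second layer, node $u$ selects the best of the tokens $(u,1),\dots,(u,N)$, which are indexed in this order.
3. In layer $t$, let node $u$ read the nodes $u+j(k+1)^{t-1}$ modulo $N$, for $1\le j\le k$. Its history then contains $(k+1)^t$ cyclically consecutive inputs. After $L$ layers it contains all of them. □

## 5 | Conclusion

A small key-query space is attractive because it can be partitioned cheaply. We have shown that the same property limits which pairs of nodes a top-$k$ network can bring together. For the retrieval tasks above, making up for it requires polynomially many heads or selected keys, nearly logarithmic depth, or almost one virtual node per pair. The key-query dimension is therefore a separate resource, even when width, precision and token-wise computation are free.

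### 5.1 Limitations and Opportunities

**Constants.** The results are asymptotic and $C_\gamma$ is large. They do not conflict with the benchmark results of [1]. They show that the robustness observed there does not extend to all tasks.

**Aggregation.** Every token, including a virtual node, reads at most $k$ tokens per head. Dense softmax attention and global sums are outside the bound's useful range. Input graphs built from the node features are also excluded, since they could reveal the best key directly.

### 5.2 Future Work

For real-valued keys and $D$ at most polynomial in $N$, Corollary 5 leaves a factor of order $\ln N$ between the dimension that is ruled out and the dimension that suffices. Theorem 6 leaves a quadratic gap. It would be particularly useful to find the smallest dimension that cannot be reproduced with $d_{kq}=3$, the setting in which tree search scaled well in [1].
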